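# GLOBAL VALLEY FOLLOWING UNDER A UNIFORM GAP IN THE HESSIAN SPECTRUM

Claude

*Autonomous unpublished manuscript*

We prove that valley following is a global method when the Hessian has a uniform spectral gap. Let the two lowest Hessian eigenvalues of $f$ satisfy $|\lambda_1|\le a<b\le\lambda_2$ on all of $\mathbb R^n$, and let $f$ be coercive with finitely many stationary points, all nondegenerate. Then one $C^1$ curve passes through all stationary points, and minima and saddles alternate along it. The curve consists of trajectories of a level-shifted Newton flow, which leads from each minimum to its neighbours on the curve. Alternating uphill and downhill searches therefore find every stationary point. Nothing is assumed about the rotation of the eigenvectors. For $k$ eigenvalues in $[-a,a]$, all others at least $b$, and a bounded Lipschitz Hessian, a predictor–corrector method comes within distance $\eta$ of every stationary point in a given ball after $O(\eta^{-k})$ evaluations, with a constant independent of $n$. If $a=b$, even global minimization can require exponentially many evaluations in $n$.

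*Keywords:* Valley floor; Saddle search; Spectral gap; Level shift; Path following; Oracle complexity

*Mathematics Subject Classifications 2020:* Primary 90C26, 58K05; Secondary 65H20, 90C60, 37B35

## 1. INTRODUCTION

A reaction path is pictured as a valley that rises from a minimum to a saddle and falls to the next minimum. Quapp [16] proposed to trace such valleys along the gradient extremal [9] of the lowest Hessian eigenvalue. His main spectral hypothesis is $|\lambda_1|<\lambda_2$. He also suggested exploring a surface by going from minimum to saddle to minimum. His convergence theorem, however, concerns only the corrector. He calls the saddle search heuristic, since it presupposes a valley floor that continues to the saddle. This leaves a basic question: *does a separation of the lowest eigenvalue by itself force a valley floor that leads to the saddles, and does that floor reach all of them?*

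Later results do not decide this. The theory of gradient extremals in [3] is local at a stationary point. The river valley model [22] has a spectral gap near the floor, but it assumes that the floor exists and that the lowest eigenvector turns slowly. Levitt and Ortner [10] prove global convergence of a saddle search if $\lambda_1<0<\lambda_2$ everywhere and the gradient norm tends to infinity. They also show that such searches can cycle on other surfaces. Su, Zhang and Zhao [19] obtain dimension-free methods for uniformly nonsingular Hessians with varying eigenspaces. These two global theories put the gap at zero, so the surface has only one stationary point. Many stationary points are allowed in saddle point reduction [1] and in quadratic programming with few negative eigenvalues [20], but there the function is convex along a fixed subspace.

We answer both parts of the question affirmatively when the gap is uniform: $|\lambda_1|\le a<b\le\lambda_2$ on all of $\mathbb R^n$. If $f$ is coercive with finitely many stationary points, all nondegenerate, they form a single chain. The chain can be followed uphill from every minimum, and it gives the true barrier between any two minima. This holds for every ratio $a/b<1$, with no bound on third derivatives. The floor that we use is made of trajectories of a shifted Newton flow, the continuous form of the steps in [6,18]. We make no claim for the gradient extremal itself.

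The main tool is a curved cone at each point, defined by a Bregman divergence [5] of the indefinite function $\frac c2|x|^2-f$. The cones at the stationary points turn out to be invariant under the flow. They replace the fixed quadratic cones of inertial manifold theory [11].

Section 2 introduces the flow and Section 3 the cones. The main result is Theorem 4.4. Section 5 treats $k$ low eigenvalues and, for a bounded Lipschitz Hessian, gives an evaluation bound independent of the dimension. Section 6 shows that no fixed convex subspace need exist, and that the bound fails when the gap closes.

## 2. THE SHIFTED NEWTON FLOW

Let $f\in C^2(\mathbb R^n)$ have gradient $g$ and Hessian $H$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Matrix norms are operator norms.

**Definition** Let $1\le k<n$. The function $f$ has a *uniform gap after $k$ modes* if there are constants $\rho\ge0$ and $0<a<b$ with

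$$-\rho\le\lambda_1(x),\qquad \lambda_k(x)\le a<b\le\lambda_{k+1}(x)\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

The span $E(x)$ of the first $k$ eigenvectors is the *soft space*.

We assume (1) in Sections 2–5. Fix a shift $c\in(a,b)$ and put

$$\delta=\min(c-a,\,b-c),\qquad \Phi(x)=x-g(x)/c .$$

**Definition** The *shifted Newton flow* $\varphi_t$ is given by

$$\dot x=c\,\bigl(cI-H(x)\bigr)^{-1}g(x). \tag{2}$$

It ascends in the soft space and descends in the orthogonal complement. With shift zero, the direction would be that of the Newton flow [4].

**PROPOSITION 2.1** *The map $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and its inverse has Lipschitz constant at most $c/\delta$. In the variable $u=\Phi(x)$, Eq. (2) reads*

$$\dot u=g(x)=c\,\bigl(\Phi^{-1}(u)-u\bigr). \tag{3}$$

*The flow exists for all times. The function $F=f-|g|^2/(2c)$ satisfies $\dot F=|g|^2$. At a stationary point, the linearization has the eigenvectors of $H$ and the eigenvalues $c\lambda_i/(c-\lambda_i)$.*

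*Proof* We have $D\Phi=I-H/c$ and $\|D\Phi^{-1}\|\le c/\delta$. By Hadamard's theorem [13], a $C^1$ map of $\mathbb R^n$ whose Jacobians have uniformly bounded inverses is a diffeomorphism. Multiplying (2) by $D\Phi$ gives (3), whose right hand side is $C^1$ and globally Lipschitz in $u$. Its Jacobian is $H(I-H/c)^{-1}$. Finally, $\nabla F=D\Phi\,g$, so $\dot F=g\cdot\dot u=|g|^2$. ■

**Note** The passage from $x$ to $u$ is a nonconvex Legendre transformation, cf. [7]. The function $F$ is the forward–backward envelope of [15], used here with a step size outside its usual range.

## 3. VALLEY CONES

**Definition** For $x,y\in\mathbb R^n$ put

$$\begin{aligned}W(x,y)&=f(x)-f(y)-g(x)\cdot(x-y)+\tfrac c2|x-y|^2\\&=\int_0^1(1-\tau)\,(y-x)^T\bigl[cI-H(x+\tau(y-x))\bigr](y-x)\,d\tau .\end{aligned} \tag{4}$$

The open set $\Omega(y)=\{x: W(x,y)>0\}$ is the *valley cone* at $y$.

By (1),

$$W(x,y)\le\tfrac12(c+\rho)|x-y|^2. \tag{5}$$

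As a function of $u=\Phi(x)$, the quantity $W(x,y)$ has gradient $c(x-y)$ and Hessian $c^2(cI-H(x))^{-1}$. We use an auxiliary flow $\psi^z_t$ with centre $z$, defined by $\dot u=c(x-z)$. It exists for all times, and along it

$$\frac{d}{dt}W(x,y)=c^2\,(x-y)\cdot(x-z). \tag{6}$$

**Definition** A *soft disc* at $y$ is a flat closed $k$-dimensional disc $\Delta$ with centre $y$ such that, at every $x\in\Delta$, the form $cI-H(x)$ is positive definite on the directions of $\Delta$.

Small discs in $y+E(y)$ are soft, and small translates of a soft disc are soft. By (4), $\Delta\setminus\{y\}\subset\Omega(y)$. Homology below is reduced and has coefficients in $\mathbb Z_2$.

**PROPOSITION 3.1** *For every $y$ we have $\tilde H_{k-1}(\Omega(y))=\mathbb Z_2$. The boundary of any soft disc at $y$ is the generator.*

*Proof* The only rest point of $\psi^y$ is $y$. It is hyperbolic, with stable space $E(y)^\perp$. By (6), $W(\cdot,y)$ increases along orbits at the rate $c^2|x-y|^2$.

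Let $Y$ be the closed set of points whose forward orbit never enters $\Omega(y)$. On such an orbit, $\int_0^\infty|x-y|^2dt<\infty$. The speed is bounded near $y$, so the orbit converges to $y$. Conversely, on an orbit converging to $y$, the function $W(\cdot,y)$ increases to $0$. Thus $Y$ is the stable manifold of $y$. It is an injectively immersed $C^1$ copy of $\mathbb R^{n-k}$, tangent to $E(y)^\perp$ [14].

An orbit crossing a fixed spherical shell around $y$ gains a fixed amount of $W$. Hence orbits in $Y$ that start close enough to $y$ do not cross that shell. So $Y$ agrees near $y$ with the local stable manifold, and it follows that $Y$ is embedded.

Now $Y\cup\{\infty\}$ is a topological $(n-k)$-sphere in $S^n$. Alexander duality [8] gives $\tilde H_{k-1}(\mathbb R^n\setminus Y)=\mathbb Z_2$. A soft disc meets $Y$ only at $y$. It does so transversally, because $cI-H(y)$ is negative definite on $E(y)^\perp$. Its boundary therefore has linking number one with $Y$ and is the generator.

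Finally, $\Omega(y)$ is forward invariant under $\psi^y$, and every compact subset of $\mathbb R^n\setminus Y$ is carried into it in finite time. Hence the inclusion $\Omega(y)\subset\mathbb R^n\setminus Y$ induces an isomorphism in homology. ■

**Definition** A $(k-1)$-cycle *surrounds* $y$ if it lies in $\Omega(y)$ and represents the generator.

**PROPOSITION 3.2** *Let a $(k-1)$-cycle $S$ lie in $\Omega(y)$ for all $y$ in a connected set. If $S$ surrounds one of these points, it surrounds all of them.*

*Proof* A compact subset of $\Omega(y)$ lies in $\Omega(y')$ for $y'$ near $y$. So if $S$ bounds in $\Omega(y)$, it bounds in $\Omega(y')$. Otherwise $S$ is homologous to $\partial\Delta$ for a soft disc $\Delta$ at $y$, and this homology persists in $\Omega(y')$. There $\partial\Delta$ is homotopic to the boundary of $\Delta+y'-y$, which is a soft disc at $y'$. Both alternatives are therefore open conditions on $y$. ■

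A single small disc can be stretched until its boundary surrounds a whole ball. We put the centre of the ball at the origin.

**PROPOSITION 3.3** *Let $\Delta$ be a soft disc at $0$, and let $R>0$. Put*

$$w_0=\min_{x\in\partial\Delta}W(x,0),\qquad d=\max_{x\in\partial\Delta,\ |y|\le R}\bigl(W(x,0)-W(x,y)\bigr).$$

*Suppose $T_0\ge0$ satisfies*

$$w_0\exp\Bigl(\frac{2c^2T_0}{c+\rho}\Bigr)>2d+2(c+\rho)R^2. \tag{7}$$

*Then $\psi^0_{T_0}(\partial\Delta)$ surrounds every $y$ with $|y|\le R$.*

*Proof* Follow an orbit from $\partial\Delta$ and put $\omega=W(x(t),0)$. By (5) and (6),

$$\dot\omega=c^2|x|^2\ge\frac{2c^2}{c+\rho}\,\omega,\qquad \frac d{dt}W(x,y)\ge\dot\omega\Bigl(1-\frac R{|x|}\Bigr)\ge\dot\omega\Bigl(1-R\sqrt{\frac{c+\rho}{2\omega}}\Bigr).$$

Integration of the second inequality gives

$$W(x(t),y)\ge\omega-R\sqrt{2(c+\rho)\omega}-d\ge\tfrac12\omega-(c+\rho)R^2-d .$$

This is positive at $t=T_0$ by the first inequality and (7). The sphere has moved inside $\Omega(0)$, so it still surrounds $0$. Apply Proposition 3.2. ■

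We now return to the flow (2).

**Definition** A point $y$ is *admissible* if $f(x)\ge f(y)-\frac a2|x-y|^2$ for all $x$.

Admissible points are stationary. Every global minimizer is admissible. If $\rho\le a$, Taylor's formula shows that *every stationary point* is admissible.

**PROPOSITION 3.4** *Let $y$ be admissible.*

*(i) The cone $\Omega(y)$ is forward invariant under (2).*

*(ii) A trajectory of (2) that never enters $\Omega(y)$ converges to $y$. For every $T>0$ it satisfies*

$$\min_{0\le t\le T}|x(t)-y|^2\le\frac{2\,|W(x(0),y)|}{(c-a)(e^{cT}-1)}. \tag{8}$$

*(iii) If the boundary of a continuous $k$-disc surrounds $y$, then such a trajectory starts on the disc.*

*Proof* By (3), $\frac d{dt}W(x,y)=c\,g(x)\cdot(x-y)$. The gradient term cancels when we add $cW$, so

$$\frac d{dt}\bigl(e^{ct}W(x,y)\bigr)=c\,e^{ct}\Bigl(f(x)-f(y)+\frac c2|x-y|^2\Bigr)\ge\frac{c(c-a)}2\,e^{ct}|x-y|^2. \tag{9}$$

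This proves (i). If $W\le0$ for all $t\ge0$, then

$$\frac{c(c-a)}2\int_0^\infty e^{ct}|x-y|^2dt\le|W(x(0),y)|.$$

This gives (8). It also gives convergence, since the speed is bounded near $y$.

Suppose that (iii) fails. By (i) and compactness, some $\varphi_T$ maps the whole disc into $\Omega(y)$. Its boundary moves inside $\Omega(y)$ during this time. So the original boundary is null-homologous in $\Omega(y)$, a contradiction. ■

## 4. FOLLOWING THE VALLEY FROM MINIMUM TO SADDLE

In this section $k=1$ and

$$|\lambda_1(x)|\le a<b\le\lambda_2(x)\qquad\text{for all }x\in\mathbb R^n. \tag{10}$$

We assume that there are finitely many stationary points, all nondegenerate. Each is a minimum or a saddle of index one, and each is admissible.

### The Order of the Stationary Points

Since $\mathbb R^n$ is simply connected, we can choose a continuous unit eigenvector $e_1(x)$ for $\lambda_1(x)$. The vectors $v$ with $v^T(cI-H(y))v>0$ form two convex cones, distinguished by the sign of $v\cdot e_1(y)$. By Proposition 3.1, $\Omega(y)$ has exactly two components. We label them so that $\Omega^\pm(y)$ contains the end point $y+v$ of each soft segment at $y$ with $\pm v\cdot e_1(y)>0$.

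Put $\sigma(x,y)=\pm1$ for $x\in\Omega^\pm(y)$. Then

$$\sigma\ \text{ is locally constant on }\ \{(x,y):W(x,y)>0\}. \tag{11}$$

Indeed, a path in $\Omega(y)$ from $x$ to the end of a soft segment persists under small changes of $x$ and $y$, as in Proposition 3.2.

For a stationary point $y$, let $A^\pm(y)$ be the set of points whose trajectory under (2) enters $\Omega^\pm(y)$. Let $Z(y)$ be the rest of $\mathbb R^n$. Proposition 3.4 has three consequences.

- The sets $A^\pm(y)$ are open, connected and disjoint, and $y$ lies in the closure of each.
- The set $Z(y)$ contains $y$ and consists of trajectories converging to $y$. So it is connected, and $Z(y)\cap Z(y')=\emptyset$ for $y'\ne y$.
- Every stationary point $y'\neq y$ lies in $\Omega(y)$.

**Definition** For stationary points we write $y<y'$ if $y'\in\Omega^+(y)$.

**PROPOSITION 4.1** *This relation is a strict total order. Moreover, $y<y'$ is equivalent to $y\in\Omega^-(y')$, and it implies $A^-(y)\cup Z(y)\subset A^-(y')$.*

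*Proof* Proposition 3.3 and (11) give two points $q^\pm$ with $q^\pm\in\Omega^\pm(y)$ for all stationary $y$.

Let $y'\in\Omega^+(y)$. The connected set $Z(y')$ misses $Z(y)$, so it lies in $A^+(y)$. Hence the connected set $A^-(y)\cup Z(y)$ misses $Z(y')$. It contains $q^-$, so it lies in $A^-(y')$. In particular, $y\in\Omega^-(y')$.

Exchanging the signs and the two points gives the converse. So exactly one of $y<y'$ and $y'<y$ holds. Transitivity follows from the inclusion of the sets $A^-$. ■

The next fact prevents a search from escaping to infinity while a stationary point lies ahead.

**PROPOSITION 4.2** *For $y\ne y'$, the set $\Omega^+(y)\cap\Omega^-(y')$ is bounded.*

*Proof* Let $\ell=|y-y'|$, and let $B$ be the closed ball of radius $2\ell$ about $y$. All $x$ outside a compact set satisfy

$$\operatorname{dist}(\Phi(x),\Phi(B))>(c+\rho)\ell/c .$$

Take such an $x$ in $\Omega(y)\cap\Omega(y')$, and follow $\psi^y$ from it.

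Outside $B$, the function $W(\cdot,y)$ grows by at least $2c\ell$ per unit of length in the variable $u$. On reaching $B$ it would exceed $2(c+\rho)\ell^2$, contrary to (5). So the orbit avoids $B$. For every $z$ on the segment $[y,y']$, Eq. (6) then gives

$$\frac d{dt}W(x(t),z)\ge c^2|x(t)-y|\,\bigl(|x(t)-y|-\ell\bigr)\ge2c^2\ell^2 .$$

Thus the orbit stays in $\Omega(y)\cap\Omega(y')$, and eventually lies in $\Omega(z)$ for all $z\in[y,y']$. By (11), $\sigma(x,y)=\sigma(x,y')$. ■

**PROPOSITION 4.3** *Let $s$ be a saddle.*

*(i) Every path joining stationary points $y<s$ and $y'>s$ contains a point $z$ with $f(z)\ge f(s)+\frac c2|z-s|^2$.*

*(ii) Let $f$ be coercive. One steepest descent trajectory from $s$ ends at a stationary point $y^-<s$, and the other at a stationary point $y^+>s$. Every saddle $s'\ne s$ with $y^-\le s'\le y^+$ satisfies $f(s')<f(s)$.*

*Proof* (i) We have $W(s,z)=f(s)-f(z)+\frac c2|z-s|^2$. If this were positive along the path, then $\sigma(s,z)$ would be constant. But $\sigma(s,y)=1$ and $\sigma(s,y')=-1$.

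(ii) The two trajectories leave $s$ tangentially to $\pm e_1(s)$, and they converge by coercivity. On them $f(z)<f(s)$. So $\sigma(s,z)$ is defined and constant on each, including its limit. For $z$ near $s$, the segment with centre $z$ and end point $s$ is soft, which gives $\sigma(s,z)=\mp1$. This proves the first assertion.

The second assertion is clear if $s'=y^\pm$. Otherwise apply (i) to $s'$ and to the descent path that passes it in the order. The resulting point $z$ either has $f(z)<f(s)$, or equals $s$ and so differs from $s'$. In both cases $f(s')<f(s)$. ■

### The Valley Theorem

**THEOREM 4.4** *Let $f\in C^2(\mathbb R^n)$ satisfy (10), and let $a<c<b$. Suppose that $f$ has finitely many stationary points $y_1<\dots<y_N$, all nondegenerate, and that at least one is a minimum.*

*(a) Minima and saddles of index one alternate in this order.*

*(b) Exactly two trajectories of (2) leave a minimum $y_j$, tangentially to $\pm e_1(y_j)$. They converge to $y_{j\pm1}$, respectively. If that neighbour does not exist, the trajectory tends to infinity.*

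*(c) These trajectories and all the stationary points form one connected embedded $C^1$ curve. It is tangent to $e_1$ at every stationary point.*

*If $f$ is also coercive, then the following hold.*

*(d) The points $y_1$ and $y_N$ are minima. Among all paths joining two different minima, the least possible maximum of $f$ is the value at the highest saddle between them in the order.*

*(e) Start at any stationary point. From each minimum found, follow both trajectories in (b). From each saddle found, follow both steepest descent trajectories. Then every stationary point is found.*

*Proof* By Proposition 2.1, $F$ increases strictly along nonconstant trajectories, so all their limit points are stationary. Stationary points are isolated. Hence each trajectory converges or tends to infinity. The same proposition shows that saddles are sinks of (2). At a minimum, the unstable manifold is a $C^1$ curve tangent to $e_1$, and the stable manifold is tangent to $e_1^\perp$.

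**Part (b).** Let $\gamma$ be the trajectory leaving a minimum $m$ along $+e_1(m)$. Near $m$ it lies in $\Omega^+(m)$. It also lies there in $\Omega^-(y')$ for every $y'>m$, because these open sets contain $m$. By Proposition 3.4(i), it stays in all of them.

Suppose that $\gamma$ converges to $y$. Then $y\ne m$, since $F$ increases. The point $y\in\Omega(m)$ is a limit of points of $\Omega^+(m)$, so $y>m$. In the same way, $y<y'$ for every other $y'>m$. Thus $y$ is the successor of $m$.

If $m$ has a successor, then $\gamma$ is bounded by Proposition 4.2, so it does converge. If $m$ has none, then $\gamma$ cannot converge. The other trajectory is treated symmetrically.

**Part (a).** Suppose that the successor $y$ of a minimum were a minimum. Then $\gamma$ would lie in the stable manifold of $y$. By (4), $W(\cdot,y)\le 0$ on the local stable manifold near $y$. This contradicts $\gamma\subset\Omega^-(y)$.

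Suppose next that $s<s'$ are consecutive saddles, with open basins $U$ and $U'$. A point outside $A^-(s)\cup A^+(s')$ lies in $Z(s)$, in $Z(s')$, or in $A^+(s)\cap A^-(s')$. In the last case its forward trajectory is bounded by Proposition 4.2, and its limit is neither below $s$ nor above $s'$ in the order. So in each case the point lies in $U\cup U'$. Hence

$$\mathbb R^n=\bigl(A^-(s)\cup U\bigr)\cup\bigl(A^+(s')\cup U'\bigr).$$

These two nonempty open sets are disjoint, because

$$A^-(s)\cup U\subset A^-(s'),\qquad U'\subset A^+(s),\qquad U\cap U'=\emptyset .$$

This contradicts the connectedness of $\mathbb R^n$.

**Part (c).** The finitely many trajectories are disjoint and have the ends described in (b). By (a), their union with the stationary points is a connected embedded curve. Only its smoothness at a saddle $s$ remains to be checked.

The linearization at $s$ has an eigenvalue $-\mu\in(-c,0)$ on $e_1(s)$, and its other eigenvalues are below $-c$. Write $u-s=\xi e_1(s)+\zeta$ with $\zeta\perp e_1(s)$. An arriving trajectory lies in $\Omega(s)$, so the ratio $\kappa=|\zeta|/|\xi|$ is bounded near $s$. Its upper derivative therefore satisfies

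$$\dot\kappa\le-(c-\mu)\kappa+o(1).$$

Hence $\kappa\to0$, and both the secant and the velocity become parallel to $e_1(s)$. The same holds in the variable $x$, since $e_1(s)$ is an eigenvector of $D\Phi(s)$. If two trajectories arrive, they lie in $\Omega^-(s)$ and $\Omega^+(s)$. So they come from opposite sides and join in a $C^1$ curve.

**Part (d).** By Proposition 4.3(ii), a saddle is neither first nor last. The lower bound on the maximum is Proposition 4.3(i).

For the upper bound, we show by induction on the height that each saddle $s$ is joined to both neighbours within $\{f\le f(s)\}$. Steepest descent joins $s$ to $y^+$. All saddles $s'$ with $s<s'\le y^+$ are lower than $s$. By induction, $y^+$ is joined to the successor of $s$ below the level $f(s)$. The predecessor is treated in the same way. Concatenating these paths proves (d).

**Part (e).** By (b) and Proposition 4.3(ii), the set of points found has largest element $y_N$ and smallest element $y_1$. Suppose that it omits a point. Then it has consecutive elements $s<s'$ that are not neighbours in the full order. By (b), both are saddles. By symmetry, assume $f(s)\le f(s')$. The descent from $s$ finds a point $y^+>s$, so $y^+\ge s'$. Proposition 4.3(ii) now gives $f(s')<f(s)$, a contradiction. ■

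For a wider gap, the ordinary steepest descent paths form the same chain.

**PROPOSITION 4.5** *In Theorem 4.4, let $f$ be coercive, let $b>2a$, and take $c=2a$. Then the steepest descent trajectories from each saddle end at its two neighbours.*

*Proof* Let $y$ be stationary, let $z$ be arbitrary, and put $w=z-y$. For the moment use an arbitrary shift $c'\in(a,b)$. In the corresponding variable $u$, the function $W(\cdot,z)$ has value and gradient zero at $z$, and its Hessian is at least $-c'^2/(b-c')$. Evaluating it at $y$ gives

$$f(y)-f(z)+\frac{c'}2|w|^2\ge-\frac{|g(z)-c'w|^2}{2(b-c')} .$$

By continuity this also holds for $c'=a$.

Return to $c=2a$, and put $V=W(y,z)=f(y)-f(z)+a|w|^2$. Along $\dot z=-g(z)$ we obtain

$$\dot V=|g(z)-aw|^2-a^2|w|^2\ge-2(b-a)V+a(b-2a)|w|^2 .$$

So a positive $V$ stays positive. Along a descent from a saddle $s\ne y$, the sign $\sigma(y,z)$ is therefore constant. Hence $y$ cannot lie strictly between $s$ and the end of that descent. ■

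## 5. A PREDICTOR–CORRECTOR METHOD FOR $k$ SOFT MODES

We return to (1) with general $k$. Stationary points may now be degenerate or nonisolated. We assume that $\|H\|\le L$ and that $H$ has Lipschitz constant $M>0$ on $\mathbb R^n$. One *evaluation* returns $f$, $g$ and $H$ at a point of $\mathbb R^n$. The constants are known, and we look for the admissible points in the ball $|y|\le R$. Put

$$p=\frac{b+\rho}{b-a},\qquad \Lambda=2+k+p+\frac Lb+\frac{MR}b .$$

### The Method

Replace $f(x)$ by $f(Rx)/(bR^2)$, so that $b=R=1$ and $L,M\le\Lambda$. Take $c=(a+1)/2$, so that $\delta=(1-a)/2$. If $|g(0)|>\Lambda$, the ball contains no stationary point and we stop.

Let $\Delta$ be the disc about $0$ in $E(0)$ of radius $r=\delta/(2\Lambda)$, and put $r_1=1/(12\sqrt k\,\Lambda)$. The times $T_0,T_1$ and the step $h$ are fixed in the proof below.

**(i) Sweep** Start at each point of an $h$-net of $\Delta$. Follow $\psi^0$ for time $T_0$, and then the flow (2) for time $T_1$.

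- The predictor is an Euler step of length $h$ in $u$, with the field $cx$ or $c(x-u)$, respectively.
- The corrector solves $\Phi(x)=u$ up to residual $h$ by damped Newton steps.

Record all corrected points.

**(ii) Refinement** For each recorded point $z$, let $P$ be the orthogonal projector onto $E(z)$, and let $Q=I-P$. Attach $z$ to a cube in $E(z)$ with centre $0$ and side $2r_1$. Repeatedly divide each cube into $2^k$ equal subcubes. The point of a subcube is obtained from the point of its parent in two steps.

- The predictor moves $x$ along $E(z)$ until $P(x-z)$ is the centre of the subcube.
- The corrector is the single step $x\mapsto x-(QH(z)Q)^+g(x)$, where $^+$ denotes the pseudoinverse.

The last step is a reduced gradient corrector [17] with frozen projector and Hessian.

### The Complexity Theorem

**THEOREM 5.1** *Assume (1), $\|H\|\le L$, and that $H$ is $M$-Lipschitz. There is an absolute constant $C$ such that the following holds with $K=\Lambda^{Ckp^2}$, in every dimension $n$.*

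*(a) For $0<\eta\le R$, the method uses at most $K(R/\eta)^k$ evaluations. It returns a list of at most that many points which comes within distance $\eta$ of every admissible point in the ball $|y|\le R$. If $\rho\le a$, this includes every stationary point in the ball.*

*(b) Let $\rho$ be arbitrary, and suppose that the ball contains a global minimizer. For $0<\varepsilon\le MR^3$, a point with $f(x)\le\min f+\varepsilon$ is found with at most $K(MR^3/\varepsilon)^{k/3}$ evaluations.*

*Proof* Parts (i)–(iii) use the normalized variables. All $O$-constants are absolute. Note that $1/\delta\le2p$ and $(1+\rho)/\delta=2p$. Fix an admissible $y$ in the ball.

**Part (i)** concerns the exact flows. At points of $\Delta$, the form $cI-H$ is at least $\delta/2$ on $E(0)$. Thus $\Delta$ is soft and $w_0\ge\delta r^2/4$. Also $|W(x,y)|\le\Lambda|x-y|^2$, so $d\le5\Lambda$. Condition (7) therefore holds for some $T_0=O((1+\rho)\log\Lambda)$.

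In the variable $u$, both fields have Lipschitz constant at most $2/\delta$. At $u_0=\Phi(0)$ both have norm at most $\Lambda$, and $\Phi(\Delta)$ lies within distance $1$ of $u_0$. Gronwall's inequality and Proposition 2.1 give $|W(x,y)|\le\Lambda^{O(p)}$ on $\psi^0_{T_0}(\Delta)$.

By Propositions 3.3 and 3.4, some trajectory from this disc comes within $r_1/2$ of $y$ by a time $T_1=O(p\log\Lambda)$. The time $T_1$ does not depend on $y$.

**Part (ii)** concerns the discretization. We round $T_0$ and $T_1$ up to multiples of $h$. Since $2(T_0+T_1)/\delta=O(p^2\log\Lambda)$, Gronwall's inequality bounds the positions, the speeds and the amplification of errors by $\Lambda^{O(p^2)}$.

The net causes an initial error of at most $3\Lambda h$ in $u$. A corrector residual $h$ causes an error of at most $h/\delta$ in $x$ and in the fields. The error bound for Euler's method thus gives a total error of $h\Lambda^{O(p^2)}$. Take $h=\Lambda^{-C_1p^2}$ with a large absolute constant $C_1$. Then some recorded point $z$ satisfies $|z-y|\le r_1$.

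To bound the cost of a corrector, start it at $x=0$. At residual $\nu$, damp the Newton step by $\tau=\min(1,\delta^2/(\Lambda\nu))$. The new residual is at most

$$(1-\tau)\nu+\frac{\Lambda}{2c}\Bigl(\frac{c\tau\nu}{\delta}\Bigr)^2\le\Bigl(1-\frac\tau2\Bigr)\nu .$$

So each step halves $\nu$ or lowers it by at least $\delta^2/(2\Lambda)$. A corrector therefore needs $\Lambda^{O(p^2)}$ steps. The net can be chosen with at most $(3/h)^k$ points. The whole sweep costs $\Lambda^{O(kp^2)}$ evaluations.

**Part (iii)** concerns the refinement. Let $|z-y|\le r_1$. Follow nested cubes containing $P(y-z)$, with attached points $x_0=z,x_1,\dots$. Put $d_j=2^{-j}\sqrt k\,r_1$, so that $|P(x_j-y)|\le d_j$. We show by induction that also $|Q(x_j-y)|\le d_j$. This is clear for $j=0$.

The predictor takes $x_j$ to a point $x$ with $|x-y|\le d_j+d_{j+1}=3d_{j+1}$. The segment $[x,y]$ lies within $3\sqrt k\,r_1$ of $z$, and there $\|H-H(z)\|\le1/4$. Since $g(y)=0$,

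$$|g(x)-H(z)(x-y)|\le\tfrac34d_{j+1}.$$

We have $(QH(z)Q)^+H(z)=Q$ and $\|(QH(z)Q)^+\|\le1$. Hence $|Q(x_{j+1}-y)|\le\frac34d_{j+1}$, which completes the induction.

Stop at the first level $J$ with $2d_J\le\eta$. Then $|x_J-y|\le\eta$ and $2^J\le1/\eta$. The refinement costs at most $2\eta^{-k}$ evaluations per recorded point. This proves (a).

**Part (iv)** proves (b), in the original variables. Apply (a) with $\eta=(\varepsilon/M)^{1/3}$. At each point of the list, minimize the quadratic Taylor polynomial over the ball of radius $\eta$. Evaluate $f$ at these minimizers and return the best. The Taylor error on each ball is at most $M\eta^3/6$, and one ball contains a global minimizer. So the error is at most $M\eta^3/3<\varepsilon$. ■

**Note** The exponents $k$ and $k/3$ cannot be lowered; for the second we take $\rho>0$. The stationary set of $\frac b2\sum_{i>k}x_i^2$ is a $k$-plane, so any list in (a) needs of order $\eta^{-k}$ points. For (b), the classical argument [12] applies. Subtract from this function a bump in the first $k$ variables, of height $2\varepsilon$ and width of order $(\varepsilon/M)^{1/3}$. For small $\varepsilon$ the hypotheses persist, and there are of order $\varepsilon^{-k/3}$ disjoint places in which to hide the bump.

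## 6. EXAMPLES: A SPIRAL VALLEY AND A CLOSED GAP

### A Valley Without a Convex Direction

Let $\phi$ be a smooth coercive function of one variable with finitely many stationary points, all nondegenerate. Assume $\phi'(0)=0$ and $|\phi''|\le1$. Let $G:\mathbb R\to SO(n)$ be smooth, constant for $t\le0$, and satisfy $\|G'\|,\|G''\|\le\vartheta$. Put

$$f_0(\xi)=\phi(\xi_1)+5\sum_{i\ge2}\xi_i^2,\qquad \Theta(x)=G(\log|x|)\,x,\qquad f=f_0\circ\Theta .$$

The map $\Theta$ is a diffeomorphism preserving $|x|$, with $D\Theta=G+O(\vartheta)$ and $D^2\Theta=O(\vartheta/|x|)$. Since $|\nabla f_0(\xi)|\le10|\xi|$, we get

$$H=G^T\,\nabla^2f_0(\Theta(x))\,G+O(\vartheta)$$

with an absolute constant. For a small absolute $\vartheta$, condition (10) holds with $a=2$ and $b=9$, and Theorem 4.4 applies.

Now let the first row of $G(t_j)$ run through a $0.1$-net of the unit sphere at widely spaced times $t_j$. Let $\phi$ have maxima with $\phi''=-1$ at the points $e^{t_j}$. For every unit vector $v$, one of the corresponding saddles has

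$$v^THv\le-0.99+0.1+O(\vartheta)<0 .$$

So there is no direction along which $f$ is everywhere convex. Reductions that need a fixed convex subspace do not apply.

### The Case $a=b$

**PROPOSITION 6.1** *There are absolute constants $L,M,R$ with the following property. For each $n\ge3$ there is a family of smooth coercive functions with $|\lambda_1|\le1\le\lambda_2$ everywhere, $\|H\|\le L$, an $M$-Lipschitz Hessian, and global minimizers in $|x|\le R$. Suppose that a method, possibly randomized, returns for each of them a point with $f(x)<\min f+1$ with probability at least $1/2$. Then it needs at least $\frac12e^{(n-1)/800}-1$ evaluations in the worst case.*

*Proof* Write $x=(x_1,z)$ and put $\theta=1/20$. For a unit vector $v\in\mathbb R^{n-1}$ define

$$t_v(z)=v\cdot z-\theta\sqrt{1+|z|^2},\qquad f_v(x)=\tfrac12x_1^2+|z|^2-\chi(t_v(z)).$$

Here $\chi$ is smooth and vanishes on $(-\infty,0]$. It satisfies $0\le\chi''\le5/2$, with $\chi''=5/2$ on $[1,\ell]$ and $\chi''=0$ beyond $\ell+1$.

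Since $\frac54(1-\theta)^2>1$, a large absolute $\ell$ gives $f_v(0,\ell v)\le-1$. The derivatives of $\chi$ and $t_v$ of orders one to three are bounded independently of $n$. This gives coercivity and the constants $L$, $M$ and $R$.

The Hessian in $z$ is

$$2I+\theta\chi'\,\nabla^2\sqrt{1+|z|^2}-\chi''\,\nabla t_v\nabla t_v^T .$$

The second term is positive semidefinite. The third has rank at most one and norm at most $\frac52(1+\theta)^2<3$. So the lowest eigenvalue is at least $-1$, and the others are at least $2$. The variable $x_1$ contributes the eigenvalue $1$. Thus $|\lambda_1|\le1\le\lambda_2$.

Near any point with $v\cdot z\le\theta|z|$, the function $f_v$ equals $q=\frac12x_1^2+|z|^2$. For fixed $z$ and uniformly random $v$, this inequality fails with probability at most $e^{-(n-1)\theta^2/2}$, by the spherical cap bound [2].

Run the method on $q$ with $N$ evaluations, where $(N+1)e^{-(n-1)/800}<1/2$. With probability above $1/2$, the inequality holds at all queried points and at the output. The run on $f_v$ is then identical, and its output has $f_v=q\ge0\ge\min f_v+1$. So for some $v$ the method succeeds with probability below $1/2$. ■

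## 7. CONCLUSION

The hypothesis $|\lambda_1|<\lambda_2$ of valley following has global consequences once it holds with uniform constants on $\mathbb R^n$. A coercive surface with finitely many stationary points, all nondegenerate, then has a single valley floor through all of them. The shifted Newton flow traces it, and the alternating search proposed in [16] is complete when this flow is used for the uphill steps. With $k$ eigenvalues in $[-a,a]$ and a bounded Lipschitz Hessian, the cost of approximating all stationary points in a ball has the exponent of a problem in $k$ variables.

The uniform gap is a real restriction. It excludes the Rosenbrock function, whose lowest eigenvalue is unbounded below away from the floor. We have not treated a gap that holds only in a tube, or only pointwise. Also, the constant $K$ is exponential in $kp^2$, so Theorem 5.1 establishes independence of the dimension rather than practical efficiency.
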